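# Contention resolution for matroids of given density and cyclic height

Claude

*Autonomous unpublished manuscript*

## Abstract

A contention resolution scheme (CR scheme) turns an independently rounded fractional point into a feasible set. It is $c$-balanced if each sampled element survives with probability at least $c$. For the uniform matroid of rank $k$ on $n$ elements, the optimal balancedness is known to be
$$c(k,n)=1-\binom nk\Big(1-\frac kn\Big)^{n+1-k}\Big(\frac kn\Big)^k .$$

We prove that a monotone scheme attains the same factor on every matroid, of any size, that meets two conditions. Each set $S$ must have rank at least $(k/n)|S|$, and each chain of cyclic flats with $t$ steps must end in rank at least $kt$. Here $0<k<n$ may be real. When they are integers, the factor is optimal for the class.

In particular, a matroid covered by $\Delta$ independent sets has a monotone $(1-(1-1/\Delta)^\Delta)$-balanced scheme, and for $k<\Delta$ its $k$-fold union has a monotone $c(k,\Delta)$-balanced scheme. These factors improve on the known $1-1/e$ and $1-e^{-k}k^k/k!$. They are best possible even when the underlying matroid comes from a simple graph. The schemes are mixtures of greedy algorithms. The exact factors are existence results, and a polynomial-time version loses an additive $\varepsilon$.

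## 1 Introduction

### 1.1 Constrained submodular maximization

Let $f$ be a non-negative submodular function on a finite set $N$, to be maximized over a down-closed family $\mathcal I\subseteq 2^N$. For $x\in[0,1]^N$, let $R(x)$ contain each $i\in N$ independently with probability $x_i$.

A standard approach first looks for a point $x$ in the convex hull of the feasible sets for which $\mathbb E[f(R(x))]$ is large. It then samples $R(x)$ and discards elements until the set is feasible. This paper concerns how much must be discarded when $\mathcal I$ is a matroid.

### 1.2 Contention resolution schemes

**Definition 1.1** (Chekuri, Vondrák and Zenklusen [3]). Let $P$ be the convex hull of $\{\mathbf 1_I: I\in\mathcal I\}$. A *CR scheme* assigns to each $x\in P$ and $A\subseteq\operatorname{supp}(x)$ a random set $\pi_x(A)\in\mathcal I$ with $\pi_x(A)\subseteq A$. It is *$c$-balanced* if
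$$\mathbb P[i\in\pi_x(R(x))\mid i\in R(x)]\ge c\qquad\text{for all }x\in P,\ i\in\operatorname{supp}(x).$$
It is *monotone* if $\mathbb P[i\in\pi_x(A)]\ge\mathbb P[i\in\pi_x(B)]$ whenever $i\in A\subseteq B\subseteq \operatorname{supp}(x)$.

For monotone $f$, a monotone $c$-balanced scheme retains a $c$ fraction of $\mathbb E[f(R(x))]$. Monotone schemes for several constraints can also be combined, and their factors multiply [3, Theorem 1.3 and Lemma 1.6].

### 1.3 Matroids

We use standard matroid facts from [13]. Let $M=(N,\mathcal I)$ have rank function $r$, closure $\operatorname{cl}$ and nullity $\eta(S)=|S|-r(S)$. We write
$$m=|N|,\qquad \rho=r(N),\qquad \rho^*=m-\rho,\qquad x(S)=\sum_{i\in S}x_i .$$
The matroid polytope and the base polytope are
$$P_M=\{x\ge0: x(S)\le r(S)\ \ \forall S\subseteq N\},\qquad B_M=\{x\in P_M:x(N)=\rho\}.$$
A set $S$ is *tight* for $x\in P_M$ if $x(S)=r(S)$. A union of tight sets is tight. The uniform matroid of rank $k$ on $n$ elements is denoted by $U_n^k$.

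**Definition 1.2.** The *density* of a loopless matroid is the maximum of $|S|/r(S)$ over non-empty sets $S$.

A matroid covered by $\Delta$ independent sets has density at most $\Delta$.

**Definition 1.3.** A *cyclic flat* is a flat that is a union of circuits, possibly the empty union. The *cyclic height* $h(M)$ is the largest $t$ for which there is a chain $Z_0\subsetneq\dots\subsetneq Z_t$ of cyclic flats. We put $h(S)=h(M|S)$.

Cyclic height is studied for other purposes in [9], where it counts the flats of the chain and is therefore larger by one.

**Definition 1.4.** Let $0<k<n$ be real. A matroid has *type $(k,n)$* if
$$r(S)\ge k\,h(S)\quad\text{and}\quad r(S)\ge\frac kn|S|\qquad\text{for all }S\subseteq N.$$

Taking closures turns a chain of cyclic flats of $M|S$ into one of $M$ with the same ranks. So the first condition says exactly that every chain $Z_0\subsetneq\dots\subsetneq Z_t$ of cyclic flats of $M$ has $r(Z_t)\ge kt$.

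The matroid $U_n^k$ has type $(k,n)$. In general, the type bounds neither the rank nor the size.

We define $c(k,n)$ for real $0<k<n$ by the formula in the abstract, with
$$\binom nk=\frac{\Gamma(n+1)}{\Gamma(k+1)\Gamma(n-k+1)}.$$

### 1.4 An introductory example

Consider the graphic matroid of $K_4$. Its cyclic flats are the empty set, the four triangles and the whole edge set, of ranks $0$, $2$ and $3$. Two spanning trees cover the edges. The matroid therefore has type $(3/2,3)$, and our theorem gives a monotone scheme with balancedness
$$c(3/2,3)=1-\frac{2}{3\pi}\approx0.788 .$$
The general bounds of [3] and [4] give about $0.665$ and $0.668$ here. At $x=(1/2,\dots,1/2)$ the expected rank of $R(x)$ is $158/64$, so no scheme can exceed $158/192\approx0.823$.

### 1.5 Known results and our contributions

Feige and Vondrák [6] gave an optimal $c(1,n)$-balanced scheme for $U_n^1$. Chekuri, Vondrák and Zenklusen [3] showed that every matroid on $m$ elements has a monotone scheme with factor $1-(1-1/m)^m$, which tends to $1-1/e$.

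Our starting point is the thesis [1]. Its main theorem, published by Kashaev and Santiago [2], is an explicit, optimal, monotone $c(k,n)$-balanced scheme for $U_n^k$. This refines the factor $1-e^{-k}k^k/k!$ that follows from work of Yan [7]. The thesis also treats partition matroids and matroids with disjoint circuits, both of which are direct sums of uniform matroids. The conclusion of [2] asks for further classes on which $1-1/e$ can be beaten.

Two later papers are closest to ours.

- Husić, Koh, Loho and Végh [4] give a bound in terms of rank and girth. For fixed girth it tends to $1-1/e$ as the rank grows.
- Chekuri, Song and Zhang [5] extend the limiting factor $1-e^{-k}k^k/k!$ to the $k$-fold union of any matroid.

We extend the finite factor $c(k,n)$ to all matroids of type $(k,n)$ (Theorem 2.1). The factor is optimal for this class when $k$ and $n$ are integers (Theorem 2.3). There are two main consequences.

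1. **Arbitrary matroids.** For a loopless matroid, the number of elements in the bound of [3] can be replaced by the density. For example, all simple planar graphs have a $19/27$-balanced scheme.
2. **Matroid unions.** The $k$-fold union of a loopless matroid of density at most $\Delta$, where $\Delta>k$, has a $c(k,\Delta)$-balanced scheme. The loss $1-c(k,\Delta)$ is at most $\sqrt{1-k/\Delta}$ times the loss in [5].

| | $\Delta=2$ | $\Delta=3$ | $\Delta=4$ | $\Delta=5$ | $1-e^{-k}k^k/k!$ |
|---|---|---|---|---|---|
| $k=1$ | 0.750 | 0.704 | 0.684 | 0.672 | 0.632 |
| $k=2$ | | 0.852 | 0.813 | 0.793 | 0.729 |
| $k=3$ | | | 0.895 | 0.862 | 0.776 |

*Table 1: The factor $c(k,\Delta)$ for $k$-fold unions, next to the size-independent factors of [3, 5].*

The expression $1-(1-1/\Delta)^\Delta$ also occurs in the continuous greedy analysis of Feldman, Naor and Schwartz [8]. There it is a density-dependent ratio for solving the relaxation, whereas ours concerns rounding.

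The new ingredient is Theorem 2.2, which bounds the expected rank loss in terms of the variance of $|R(x)|$. Its proof borrows the two-coordinate moves of Hoeffding [10] and of pipage rounding [11]. The passage from expected rank to a CR scheme is known [3, 4]. We include a proof by the multiplicative weights method [12]. Unlike the scheme of [1, 2], ours has no closed form.

## 2 An optimal monotone contention resolution scheme for matroids of type $(k,n)$

### 2.1 The CR scheme

Let $M$ be loopless with $m\ge2$; smaller cases are trivial. Fix $x\in P_M$. For an order $\sigma$ of $\operatorname{supp}(x)$, let $\sigma_{<i}$ be the set of elements preceding $i$. The greedy algorithm in this order returns
$$\operatorname{Gr}_\sigma(A)=\{i\in A: i\notin\operatorname{cl}(A\cap\sigma_{<i})\},$$
which is a base of $M|A$. A *greedy mixture* is a CR scheme that draws $\sigma$ from a distribution depending on $x$ but not on $A$, and returns $\operatorname{Gr}_\sigma(A)$.

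**Algorithm 2.1.** The input is $x\in P_M$, $A\subseteq\operatorname{supp}(x)$ and $\varepsilon\in(0,1)$. Set $L=\lceil2\varepsilon^{-2}\ln m\rceil$ and $w_i^1=1$ for $i\in\operatorname{supp}(x)$. For $t=1,\dots,L$:

- Let $\sigma^t$ sort the elements by non-increasing $w_i^t/x_i$.
- Draw a fresh copy $R^t$ of $R(x)$. Put $z_i^t=1$ if $i\notin\operatorname{cl}(R^t\cap\sigma^t_{<i})$, and $z_i^t=0$ otherwise.
- Set $w_i^{t+1}=w_i^t\exp(-\varepsilon z_i^t)$.

Finally, choose $t\in\{1,\dots,L\}$ uniformly at random and return $\operatorname{Gr}_{\sigma^t}(A)$.

Each round takes one greedy pass, so the algorithm makes $O(\varepsilon^{-2}m\log m)$ independence queries.

Every dependent set $S$ of a loopless matroid has $h(S)\ge1$ and $0<r(S)<|S|$. We may thus define
$$\beta(M)=\min_{S\text{ dependent}}c\Big(\frac{r(S)}{h(S)},\frac{|S|}{h(S)}\Big),$$
with $\beta(M)=1$ if no set is dependent.

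> **Theorem 2.1.** Every loopless matroid $M$ has a monotone $\beta(M)$-balanced CR scheme. Algorithm 2.1 is monotone and $(\beta(M)-\varepsilon)$-balanced. If $M$ has type $(k,n)$, then
> $$\beta(M)\ge c(k,n)=1-\binom nk\Big(1-\frac kn\Big)^{n+1-k}\Big(\frac kn\Big)^k .$$

### 2.2 Outline of the proof of Theorem 2.1

For any matroid $M$, possibly with loops, define the *loss* and the *variance* by
$$\ell_M(x)=\mathbb E[\eta(R(x))]=x(N)-\mathbb E[r(R(x))],\qquad V(x)=\sum_{i\in N}x_i(1-x_i).$$
For real $k,d>0$ and $n=k+d$, let
$$g(k,d)=\frac{kd}{n}\left[\binom nk\Big(\frac kn\Big)^k\Big(\frac dn\Big)^d\right]^2 .$$
Direct substitution gives
$$\big(1-c(k,n)\big)^2=\frac dn\cdot\frac{g(k,d)}{k},\qquad g(1,1)=\frac18,\qquad g(2,2)=\frac9{64}.\tag{2.1}$$

**Lemma 2.1.** The function $g$ is smooth and concave on $(0,\infty)^2$, and
$$0<g(k,d)\le k\Big(\frac{e^{-k}k^k}{\Gamma(k+1)}\Big)^2\le\frac1{2\pi}.$$

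The proof is a Hessian computation, given in the Appendix.

By Lemma 2.1, any tangent plane $(u,v)\mapsto\alpha_0+\alpha_1u+\alpha_2v$ of $g$ lies above $g$. It is then positive on the whole open quadrant, which forces
$$\alpha_0,\alpha_1,\alpha_2\ge0.\tag{2.2}$$
In particular, $g$ is non-decreasing in each variable.

The core of the paper is the following inequality.

> **Theorem 2.2.** Let $M$ be a matroid of cyclic height $h\ge1$. For every $x\in B_M$,
> $$\ell_M(x)^2\le h\,g\Big(\frac\rho h,\frac{\rho^*}h\Big)V(x).\tag{2.3}$$
> Consequently $\mathbb E[r(R(x))]\ge c(\rho/h,\,m/h)\,\rho$.

The argument has three steps.

1. We prove (2.3) for uniform matroids. This also bounds the mixed second derivatives of $\ell_M$ for every matroid (Section 2.3).
2. We show that a non-trivial tight set reduces the problem to two smaller matroids (Section 2.4).
3. We examine a point of largest violation that has no such tight set. The strict concavity of $V$ forces all mixed second derivatives to be large there, contradicting step 1 (Section 2.5).

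### 2.3 Sums of Bernoulli variables

**Lemma 2.2.** Let $k,d$ be positive integers, let $|N|=k+d$, and let $x\in[0,1]^N$ satisfy $x(N)=k$. Then
$$\mathbb E\big[(|R(x)|-k)^+\big]\le\sqrt{g(k,d)V(x)}.$$

*Proof.* Suppose first that all coordinates equal $p=k/(k+d)$. Put $b_j=\mathbb P[|R(x)|=j]$. Then
$$(j-k)b_j=(1-p)\big(jb_j-(j+1)b_{j+1}\big).$$
Summing over $j\ge k$ gives de Moivre's classical identity
$$\mathbb E\big[(|R(x)|-k)^+\big]=k(1-p)b_k=k\big(1-c(k,k+d)\big).\tag{2.4}$$
Since $V(x)=k(1-p)$, the lemma holds with equality in this case.

In general, let $x$ maximize
$$\Phi(x)=\mathbb E\big[(|R(x)|-k)^+\big]-\sqrt{g(k,d)V(x)}$$
over the compact set of admissible points. Suppose that $0<x_i<x_j<1$. Vary these two coordinates with their sum fixed. The product $u=x_ix_j$ can then move both up and down.

The expectation is symmetric and multilinear in $x$, so it is affine in $u$. The variance is a constant plus $2u$. Hence $\Phi$ is strictly convex in $u$, which contradicts maximality.

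All fractional coordinates of $x$ are therefore equal. If there are none, then $\Phi(x)=0$. Otherwise there are $k'+d'$ of them, with sum $k'$, for integers $1\le k'\le k$ and $1\le d'\le d$. By the first case, the expectation equals $\sqrt{g(k',d')V(x)}$. Since $g$ is non-decreasing, $\Phi(x)\le0$. ∎

**Lemma 2.3.** Let $M$ be a matroid with $\rho,\rho^*\ge1$. For every $x\in B_M$ and $i\in N$,
$$\sum_{j\ne i}x_j(1-x_j)\,\partial_i\partial_j\ell_M(x)\le\sqrt{g(\rho,\rho^*)V(x)}.$$

*Proof.* Let $\xi_j$ be the indicator of $j\in R(x)$, and let $\chi$ be the indicator of $i\in\operatorname{cl}(R(x)\setminus\{i\})$. Adding $i$ to $R(x)\setminus\{i\}$ raises the nullity by $\chi$. Thus $\partial_i\ell_M=\mathbb E[\chi]$, and for $j\ne i$,
$$x_j(1-x_j)\,\partial_i\partial_j\ell_M=\mathbb E[(\xi_j-x_j)\chi].$$
Put $Y=\sum_{j\ne i}\xi_j$, whose mean is $\rho-x_i$. The sum in the statement equals
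$$\mathbb E[(Y+x_i-\rho)\chi]\le\mathbb E[(Y+x_i-\rho)^+]\le\mathbb E[(Y+\xi_i-\rho)^+].$$
The first inequality uses $0\le\chi\le1$, and the second is Jensen's inequality in $\xi_i$. Now apply Lemma 2.2. ∎

### 2.4 Splitting along a tight set

**Lemma 2.4.** Every matroid $M$ has the following properties.

(a) $h(M)\le\min(\rho,\rho^*)$.

(b) $h(M|T)+h(M/T)\le h(M)$ for all $T\subseteq N$.

(c) If $h(M)=1$ and $M$ has no loops or coloops, then $M$ is uniform.

*Proof.* (a) Let $Z\subsetneq Z'$ be cyclic flats. Since they are flats, $r(Z)<r(Z')$. An element $i\in Z'\setminus Z$ lies on a circuit inside $Z'$, so $\eta(Z)\le\eta(Z'\setminus\{i\})=\eta(Z')-1$. Both rank and nullity thus increase strictly along a chain.

(b) Take chains $X_0\subsetneq\dots\subsetneq X_s$ and $Y_0\subsetneq\dots\subsetneq Y_t$ of cyclic flats of $M|T$ and $M/T$, respectively. The sets $\operatorname{cl}(X_i)$ are cyclic flats of $M$. They are distinct because $\operatorname{cl}(X_i)\cap T=X_i$.

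Each $Y_j\cup T$ is a flat of $M$. Let $Z_j$ be the union of the circuits it contains. An element of $\operatorname{cl}(Z_j)\setminus Z_j$ would lie on a circuit inside $Y_j\cup T$, so no such element exists. Hence $Z_j$ is a cyclic flat.

We obtain $Z_j$ by deleting the coloops of $M|(Y_j\cup T)$, so
$$\eta(Z_j)=\eta(Y_j\cup T)=\eta(T)+\eta_{M/T}(Y_j).$$
By the proof of (a), these values are distinct. Finally, $X_s\subseteq Z_0$. Therefore
$$\operatorname{cl}(X_0)\subsetneq\dots\subsetneq\operatorname{cl}(X_s)\subseteq Z_0\subsetneq\dots\subsetneq Z_t,$$
and this chain has at least $s+t$ strict steps.

(c) The sets $\emptyset$ and $N$ are cyclic flats, so they are the only ones. The closure of a circuit is a non-empty cyclic flat. Every circuit therefore spans $M$ and has $\rho+1$ elements. ∎

**Lemma 2.5.** Let $T$ be tight for $x\in B_M$. Let $x'$ and $x''$ be the restrictions of $x$ to $T$ and $N\setminus T$. Then $x'\in B_{M|T}$, $x''\in B_{M/T}$, and
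$$\ell_M(x)\le\ell_{M|T}(x')+\ell_{M/T}(x'').$$

*Proof.* The claim about $x'$ is immediate. For $S\subseteq N\setminus T$ we have $x(S)=x(S\cup T)-r(T)\le r_{M/T}(S)$, with equality for $S=N\setminus T$. Thus $x''\in B_{M/T}$.

For any $A\subseteq N$, submodularity gives
$$r(A)\ge r(A\cap T)+r(A\cup T)-r(T)=r(A\cap T)+r_{M/T}(A\setminus T).$$
Set $A=R(x)$ and take expectations. ∎

### 2.5 Maximizing over the base polytope

**Proposition 2.1.** Fix a tangent plane $\alpha_0+\alpha_1u+\alpha_2v$ of $g$, and put
$$W(M)=\alpha_0h(M)+\alpha_1\rho+\alpha_2\rho^*.$$
Then $\ell_M(x)\le\sqrt{W(M)V(x)}$ for every matroid $M$ and every $x\in B_M$.

*Proof.* We use induction on $m$. For $m\le1$, the point $x$ is the indicator of a base and the loss is zero.

Let $m\ge2$, and suppose the inequality fails somewhere on $B_M$. Choose $W'>W(M)$ so close to $W(M)$ that
$$\Phi(x)=\ell_M(x)-\sqrt{W'V(x)}$$
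still takes a positive value. Let $x$ maximize $\Phi$ over $B_M$. Then $\ell_M(x)>\sqrt{W(M)V(x)}$.

*Case 1: some set $T\notin\{\emptyset,N\}$ is tight for $x$.* The ranks of $M|T$ and $M/T$ add up to $\rho$, and their nullities add up to $\rho^*$. By Lemma 2.4(b) and (2.2),
$$W(M|T)+W(M/T)\le W(M).$$
Lemma 2.5, the induction hypothesis and Cauchy–Schwarz now give
$$\ell_M(x)\le\sqrt{W(M|T)V(x')}+\sqrt{W(M/T)V(x'')}\le\sqrt{W(M)V(x)},$$
a contradiction.

*Case 2: only $\emptyset$ and $N$ are tight.* For each $i$ we then have $x_i<r(\{i\})$ and $\rho-x_i<r(N\setminus\{i\})$. It follows that $0<x_i<1$, and that $M$ has no loops or coloops. In particular, $h(M)\ge1$ and $V(x)>0$.

If $h(M)=1$, then $M$ is uniform by Lemma 2.4(c). Its loss is $\mathbb E[(|R(x)|-\rho)^+]$. Since $g(\rho,\rho^*)\le W(M)$, Lemma 2.2 gives a contradiction.

So $h(M)\ge2$. By Lemma 2.4(a), also $\rho,\rho^*\ge2$. Therefore
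$$W'>W(M)\ge2(\alpha_0+\alpha_1+\alpha_2)\ge2g(1,1)=\frac14.\tag{2.5}$$

Take distinct $i,j\in N$. The point $x+t(\mathbf 1_i-\mathbf 1_j)$ stays in $B_M$ for all small $|t|$. Differentiating twice along this line at $t=0$ gives
$$\ell_M''=-2\,\partial_i\partial_j\ell_M,\qquad V''=-4,\qquad(\sqrt V)''=\frac{V''}{2\sqrt V}-\frac{(V')^2}{4V^{3/2}}\le-\frac2{\sqrt V}.$$
At a maximum we have $\Phi''\le0$. Hence
$$\partial_i\partial_j\ell_M(x)\ge\sqrt{W'/V(x)}\qquad\text{for all }i\ne j.\tag{2.6}$$

Choose $i$ to minimize $x_i(1-x_i)$, so that $\sum_{j\ne i}x_j(1-x_j)\ge\frac{m-1}mV(x)$. Inserting (2.6) into Lemma 2.3 yields
$$W'\le\Big(\frac m{m-1}\Big)^2g(\rho,\rho^*).$$
If $m=4$, then $\rho=\rho^*=2$, and the right side equals $\frac{16}9\cdot\frac9{64}=\frac14$. If $m\ge5$, it is at most $\frac{25}{16}\cdot\frac1{2\pi}<\frac14$, because $\pi>25/8$. Both conclusions contradict (2.5). ∎

*Proof of Theorem 2.2.* Put $k=\rho/h$ and $d=\rho^*/h$, which are positive by Lemma 2.4(a). The tangent plane at $(k,d)$ gives $W(M)=h\,g(k,d)$. So Proposition 2.1 proves (2.3).

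Next, $V(x)=\rho-\sum_ix_i^2\le\rho-\rho^2/m=\rho d/(k+d)$. Together with (2.1), this gives
$$\ell_M(x)^2\le\rho^2\,\frac d{k+d}\cdot\frac{g(k,d)}k=\rho^2\big(1-c(k,k+d)\big)^2 .$$
Since $\ell_M(x)=\rho-\mathbb E[r(R(x))]$, the second claim follows. ∎

### 2.6 Proof of Theorem 2.1

We first pass from base polytopes to the whole matroid polytope.

**Lemma 2.6.** If $M$ is loopless, then $\mathbb E[r(R(x))]\ge\beta(M)\,x(N)$ for all $x\in P_M$.

*Proof.* Let $\Psi(x)=\mathbb E[r(R(x))]-\beta(M)x(N)$. Among the minimizers of $\Psi$ on $P_M$, choose one with the largest $x(N)$. Put $S=\operatorname{supp}(x)$.

Suppose that some $i\in S$ lies in no tight set. Then $x_i$ can move in both directions within $P_M$. As $\Psi$ is affine in $x_i$, it is constant along this move. Increasing $x_i$ contradicts the choice of $x$.

The union $T$ of the tight sets therefore contains $S$. We get $r(S)\le r(T)=x(T)=x(S)\le r(S)$, so the restriction of $x$ to $S$ lies in $B_{M|S}$.

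If $S$ is independent, then $x=\mathbf 1_S$ and $\Psi(x)\ge0$. If $S$ is dependent, Theorem 2.2 applied to $M|S$ gives $\Psi(x)\ge0$. ∎

Fix $x\in P_M$ and write $p_i(\sigma)=\mathbb P[i\notin\operatorname{cl}(R(x)\cap\sigma_{<i})]$. This is the probability that $\operatorname{Gr}_\sigma$ keeps $i$, given that $i\in R(x)$.

**Lemma 2.7.** Let $w\ge0$ be weights on $\operatorname{supp}(x)$, and let $\sigma$ sort the elements by non-increasing $w_i/x_i$. Then $\sum_iw_ip_i(\sigma)\ge\beta(M)\sum_iw_i$.

*Proof.* Number the support $1,\dots,s$ in the order $\sigma$. Put $y_i=w_i/x_i$, $y_{s+1}=0$ and $S_j=\{1,\dots,j\}$. The greedy algorithm keeps exactly $r(R(x)\cap S_j)$ elements of $S_j$. Applying Lemma 2.6 with the coordinates outside $S_j$ set to zero gives
$$\sum_{i\le j}x_ip_i(\sigma)=\mathbb E[r(R(x)\cap S_j)]\ge\beta(M)\,x(S_j).$$
Multiply by $y_j-y_{j+1}\ge0$ and sum over $j$. ∎

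*Proof of Theorem 2.1.* We may assume $x\neq0$. In Algorithm 2.1, put $a_t=\sum_iw_i^tz_i^t/\sum_iw_i^t$. The sample $R^t$ is independent of $w^t$ and $\sigma^t$, so Lemma 2.7 gives $\mathbb E[a_t]\ge\beta(M)$.

For $z\in\{0,1\}$ we have $e^{-\varepsilon z}\le1-\varepsilon z+\varepsilon^2/2$. Round $t$ therefore multiplies the total weight by at most $\exp(-\varepsilon a_t+\varepsilon^2/2)$. Comparing the final weight of one element $i$ with the final total gives
$$\exp\Big(-\varepsilon\sum_tz_i^t\Big)\le m\exp\Big(-\varepsilon\sum_ta_t+\frac{L\varepsilon^2}2\Big).$$
Take logarithms and then expectations:
$$\frac1L\sum_t\mathbb E[p_i(\sigma^t)]=\frac1L\sum_t\mathbb E[z_i^t]\ge\beta(M)-\frac\varepsilon2-\frac{\ln m}{\varepsilon L}\ge\beta(M)-\varepsilon .$$
The left side is the probability that the algorithm keeps $i$ on input $R(x)$, given $i\in R(x)$. So Algorithm 2.1 is a $(\beta(M)-\varepsilon)$-balanced greedy mixture.

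For fixed $x$, the distributions on orders form a compact simplex. As $\varepsilon\to0$, the distributions used by the algorithm have a limit point. Choosing one for each $x$ defines a $\beta(M)$-balanced greedy mixture. Monotonicity is checked in Section 2.8.

Finally, suppose that $M$ has type $(k,n)$, and put $d=n-k$. For a dependent set $S$, let $k'=r(S)/h(S)$ and $d'=\eta(S)/h(S)$. The type conditions say that $k'\ge k$ and $d'/k'\le d/k$. Using the tangent plane at $(k,d)$ and (2.2), we obtain
$$\frac{g(k',d')}{k'}\le\frac{\alpha_0}{k'}+\alpha_1+\alpha_2\frac{d'}{k'}\le\frac{\alpha_0}k+\alpha_1+\alpha_2\frac dk=\frac{g(k,d)}k .$$
Also $d'/(k'+d')\le d/n$. By (2.1), $c(k',k'+d')\ge c(k,n)$. Hence $\beta(M)\ge c(k,n)$. ∎

### 2.7 Optimality

The output of a CR scheme is an independent subset of $R(x)$. As observed in [3], every $c$-balanced scheme therefore satisfies
$$c\,x(N)\le\mathbb E[r(R(x))]\qquad\text{for all }x\in P_M.\tag{2.7}$$

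**Theorem 2.3.** Let $1\le k<n$ be integers. The largest balancedness attainable on all matroids of type $(k,n)$ is exactly $c(k,n)$. Moreover, for every $h\ge1$, both inequalities of Theorem 2.2 are attained by a matroid of cyclic height $h$, rank $hk$ and size $hn$.

*Proof.* The lower bound is Theorem 2.1. For the rest, take the direct sum of $h$ copies of the example from [1, 2], namely $U_n^k$ with every $x_i=k/n$.

In this matroid, $h(S)$ is the number of blocks in which $S$ has more than $k$ elements. So the matroid has type $(k,n)$ and cyclic height $h$. By (2.4), $\ell_M(x)=hk(1-c(k,n))$, while $V(x)=hk(n-k)/n$. By (2.1), both inequalities of Theorem 2.2 are equalities. Finally, (2.7) gives $c\le c(k,n)$. ∎

### 2.8 Monotonicity

**Proposition 2.2.** Every greedy mixture is monotone.

*Proof.* Let $i\in A\subseteq B$ and fix $\sigma$. Since $\operatorname{cl}(A\cap\sigma_{<i})\subseteq\operatorname{cl}(B\cap\sigma_{<i})$, the element $i$ belongs to $\operatorname{Gr}_\sigma(A)$ whenever it belongs to $\operatorname{Gr}_\sigma(B)$. The order has the same distribution for both inputs, so averaging over $\sigma$ proves the claim. ∎

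## 3 Applications to sparse matroids and matroid unions

### 3.1 Matroids of bounded density

**Theorem 3.1.** Let $M$ be a loopless matroid of density at most $\Delta$, where $\Delta>1$, and put $\gamma=\Delta/(\Delta-1)$. Then $M$ has a monotone CR scheme with balancedness
$$\max\left\{1-\Big(1-\frac1\Delta\Big)^{\Delta},\ \ 1-\frac1\gamma\Big(1-\frac1\gamma\Big)^{\gamma-1}\right\}.$$
This is optimal for the class whenever $\Delta$ or $\gamma$ is an integer.

*Proof.* By Lemma 2.4(a), $h(S)\le r(S)$. So $M$ has type $(1,\Delta)$. The same lemma gives
$$h(S)\le\eta(S)\le(\Delta-1)r(S)=\frac{r(S)}{\gamma-1}.$$
As $(\gamma-1)/\gamma=1/\Delta$, the matroid also has type $(\gamma-1,\gamma)$.

The two factors in the statement are $c(1,\Delta)$ and $c(\gamma-1,\gamma)$, so Theorem 2.1 applies. In the integer cases, $U_\Delta^1$ and $U_\gamma^{\gamma-1}$ respectively have density $\Delta$ and give matching upper bounds. ∎

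A loopless matroid with pairwise disjoint circuits and girth $\gamma$ has density $\gamma/(\gamma-1)$. The second factor is the one obtained for such matroids in [1, Theorem 2.1]. Theorem 3.1 shows that the density bound alone suffices.

### 3.2 Matroid unions

The *$k$-fold union* of a matroid $M_0$ has as its independent sets the unions of $k$ independent sets of $M_0$. If $r_0$ is the rank function of $M_0$, the matroid union theorem [13] gives its rank function as
$$r(S)=\min_{T\subseteq S}\big(k\,r_0(T)+|S\setminus T|\big).\tag{3.1}$$

**Theorem 3.2.** Let $k\ge1$ be an integer and $\Delta>k$. Let $M_0$ be a loopless matroid of density at most $\Delta$. Then the $k$-fold union of $M_0$ has a monotone $c(k,\Delta)$-balanced CR scheme, and
$$1-c(k,\Delta)\le\sqrt{1-\frac k\Delta}\;\frac{e^{-k}k^k}{k!}.$$

*Proof.* We check that the union has type $(k,\Delta)$. Each expression in (3.1) is at least $(k/\Delta)|T|+|S\setminus T|\ge(k/\Delta)|S|$. This is the density condition.

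Now let $Z$ be a union of circuits of the $k$-fold union, and let $T$ attain the minimum in (3.1) for $S=Z$. If there were an element $i\in Z\setminus T$, the same $T$ would give $r(Z\setminus\{i\})\le r(Z)-1$. That is impossible, since $i$ lies on a circuit in $Z$.

Thus $T=Z$ and $r(Z)=k\,r_0(Z)$. In any restriction, the rank therefore grows by at least $k$ at each step of a chain of cyclic flats. Hence $r(S)\ge k\,h(S)$ for all $S$.

Theorem 2.1 now gives the scheme. The displayed estimate follows from (2.1) and Lemma 2.1. ∎

The choice $M_0=U_n^1$, with $\Delta=n$, recovers the factor in the main theorem of [1].

### 3.3 Applications to graphic matroids

For integer $\Delta$, the factor in Theorem 3.2 stays optimal when $M_0$ must come from a simple graph.

**Proposition 3.1.** Let $1\le k<\Delta$ and $t\ge1$ be integers. The graphic matroid of $K_{\Delta,t}$ has density at most $\Delta$. Every $c$-balanced CR scheme for its $k$-fold union satisfies $c\le c(k,\Delta)+\Delta/t$.

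*Proof.* The edges split into $\Delta$ stars, centred on the side of size $\Delta$. This gives the density bound. Averaging over all unions of $k$ stars shows that the constant vector $x=k/\Delta$ lies in the polytope of the union. It has $x(N)=kt$.

For each of the other $t$ vertices $v$, let $D_v$ be its degree in $R(x)$. Let $T$ consist of the edges of $R(x)$ at those $v$ with $D_v>k$. Then $r_0(T)\le\Delta+|\{v:D_v>k\}|$, so (3.1) gives
$$r(R(x))\le k\Delta+\sum_v\min(k,D_v).$$
Each $D_v$ is binomial with parameters $\Delta$ and $k/\Delta$. By (2.4), $\mathbb E[\min(k,D_v)]=k\,c(k,\Delta)$. The claim follows from (2.7). ∎

**Corollary 3.1.** The following hold for monotone CR schemes on graphic matroids of simple graphs.

(a) For an integer $\Delta\ge2$, the optimal balancedness for the class of graphs of treewidth at most $\Delta$ is $1-(1-1/\Delta)^\Delta$.

(b) The optimal balancedness for the class of triangle-free planar graphs is $3/4$.

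(c) Every planar graph has a $19/27$-balanced scheme.

*Proof.* In the three cases, a connected subgraph on $v$ vertices has at most $\Delta(v-1)$, $2(v-1)$ and $3(v-1)$ edges, respectively. Theorem 3.1 gives the schemes.

The graph $K_{\Delta,t}$ has treewidth at most $\Delta$, and $K_{2,t}$ is planar and triangle-free. Proposition 3.1, with $k=1$ and $t\to\infty$, gives the upper bounds in (a) and (b). ∎

## 4 Conclusion and outlook

The balancedness $c(k,n)$ of $U_n^k$ follows from two of its properties: its density, and the rank it spends per step in a chain of cyclic flats. Every matroid that does at least as well in both respects has an equally good monotone scheme. This sharpens the known factors for general matroids and for matroid unions.

Two questions remain. First, we proved optimality only for integer parameters and only over classes of matroids. For instance, we do not know whether $19/27$ is best possible for simple planar graphs. Second, our efficient scheme uses sampling and loses $\varepsilon$. It would be interesting to attain $c(k,n)$ exactly by a rule as explicit as the one in [1, 2].

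## A Appendix

*Proof of Lemma 2.1.* Binet's first formula [14, §12.31] states that, for $t>0$,
$$\Gamma(t+1)=\sqrt{2\pi t}\,(t/e)^te^{\mu(t)},\qquad\mu(t)=\int_0^\infty\lambda(s)e^{-ts}\frac{ds}s,\qquad\lambda(s)=\frac12-\frac1s+\frac1{e^s-1}.$$
We have $\lambda'(s)=s^{-2}-(2\sinh(s/2))^{-2}>0$, so $\lambda$ increases from $0$ to $1/2$. Hence $\mu$ is smooth, positive and decreasing. Moreover,
$$t^2\mu''(t)=\int_0^\infty\lambda(s/t)\,se^{-s}\,ds\quad\text{is decreasing in }t\text{ and lies in }(0,\tfrac12).\tag{A.1}$$

Write $n=k+d$, $p=k/n$ and $q=d/n$. Substituting Binet's formula into the definition of $g$ gives
$$g(k,d)=\frac{e^{-2\psi(k,d)}}{2\pi},\qquad\psi(k,d)=\mu(k)+\mu(d)-\mu(n).$$
Since $\psi\ge\mu(k)\ge0$ and $e^{-2\mu(k)}/(2\pi)=k\,(e^{-k}k^k/\Gamma(k+1))^2$, the stated bounds follow.

For concavity, let $D$ denote differentiation in a fixed direction $(u,v)$. By (A.1),
$$\mu''(n)\le p^2\mu''(k)\qquad\text{and}\qquad\mu''(n)\le q^2\mu''(d).$$
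Also $(u+v)^2\le u^2/p+v^2/q$. Therefore
$$D^2\psi=u^2\mu''(k)+v^2\mu''(d)-(u+v)^2\mu''(n)\ \ge\ q\,\mu''(k)u^2+p\,\mu''(d)v^2=:Q.$$

Using (A.1) again,
$$|\partial_k\psi|=\int_k^n\mu''(t)\,dt\le k^2\mu''(k)\Big(\frac1k-\frac1n\Big)=kq\,\mu''(k).$$
In the same way, $|\partial_d\psi|\le dp\,\mu''(d)$. Cauchy–Schwarz and (A.1) now give
$$(D\psi)^2\le\big(q\,k^2\mu''(k)+p\,d^2\mu''(d)\big)\,Q\le\frac Q2 .$$
Hence $D^2g=g\cdot\big(4(D\psi)^2-2D^2\psi\big)\le0$, and $g$ is concave. ∎
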